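# Forcing a Coordinated Attack against One Hidden Coin Is Undecidable, with and without a Set Constructor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avanesov, Chevalier, Rusinowitch and Turuani proved that the existence of an attack by several non-communicating Dolev-Yao intruders on a bounded protocol session can be decided in NP. We ask whether the intruders can *force* an attack when the honest side makes a random choice that they do not see. This problem is undecidable for two intruders and a single coin. Three rounds suffice with only pairing and public-key encryption, and one round suffices with an associative, commutative and idempotent set constructor. With $m$ coins, no algorithm separates success probability $1$ from $2^{-m}$. In contrast, without the set constructor the problem is NP-complete if at most one intruder is not told the outcome. This last result is for sessions with a fixed message order, a common public atom and an explicit list of outcomes.

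## 1. Introduction

Bounding the number of sessions is the usual way to make symbolic protocol analysis decidable. Against one Dolev-Yao intruder, insecurity is then NP-complete [3]. Decidability survives two separate extensions. The intruder may be split into several local intruders who cannot communicate during the run [1]. Alternatively, the honest agents may toss coins [4].

Combining the two is natural. The motivating question of [1] is whether compromised routers can be programmed in advance so as to force the leak of a secret. It is formalized as the existence of one successful execution, so every choice is resolved in the attacker's favour. This includes the way an honest parser matches a set against a pattern. If some choice is outside the attacker's control, a program must do more: it must succeed in several executions, and act in the same way in those that it cannot tell apart. We show that this requirement takes the problem from NP to undecidability.

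### 1.1. Contributions of the paper

We use the deduction systems of [1]: DY, and its extension DY+ACI by a set constructor. Sessions have a fixed message order, and the intruders share a public atom. An intruder is *uninformed* if it is not told the outcome of the honest random choice.

1. In DY+ACI, forcing is undecidable for two uninformed intruders, one coin and one round (Section 3).
2. In DY, it is undecidable for two uninformed intruders, one coin and three rounds (Section 4). The honest side uses only pairs and one atomic public key. It never passes anything from one intruder to the other.
3. In both settings, with $m$ coins, sessions of optimal success probability $1$ cannot be effectively separated from those of probability $2^{-m}$ (Section 5.1).
4. In DY, with at most one uninformed intruder and any number of informed ones, deciding whether a given success probability can be reached is NP-complete when the outcomes are listed explicitly (Section 5.2).

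By the last result, neither the number of uninformed intruders nor the number of outcomes in the second can be lowered.

### 1.2. Related works

Deducibility constraints without monotonicity were solved by Mazaré for atomic keys [2], and in [1] for composed keys and sets. Each constraint there has its own derivation, so these constraints do not express that one computation is used in two executions. Our NP bound adapts the flattening of solutions from [1]. The new difficulty is that flattening must not make two distinguishable executions look alike.

For one intruder, Chadha, Sistla and Viswanathan proved that secrecy of bounded randomized protocols is coNEXPTIME-complete [4]. Their protocols can have exponentially many outcomes, whereas Section 5.2 lists them. Probabilistic equivalences are studied in [5], and a decidable logic of knowledge and strategies is given in [6]. These works also have a single Dolev-Yao adversary. We know of no earlier undecidability result for bounded Dolev-Yao sessions that is caused by splitting the adversary.

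Team games with imperfect information are undecidable when plays are unbounded [14, 15]. Our plays have at most three rounds, and only the size of messages is unbounded. In this respect the result resembles the uncomputability of the value of two-prover games with entanglement [16], although the proofs are unrelated.

We borrow three ideas.

- Checking one prover against another is standard in multi-prover proofs [9].
- Numerals and self-shifting lists come from Goldfarb's treatment of second-order unification [10]; see also [11].
- Obtaining squares from two consecutive moduli is classical in definability theory [12].

The encodings in [10, 11] apply an unknown context to several freely chosen tuples of arguments. With two intruders and one coin we obtain only one substitution. It must also be injective, since a new equality would reveal the coin. The main work is to define multiplication under these restrictions.

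## 2. Motivating examples

### 2.1. Two routers and a coin

Let $h(u)=\mathrm{aenc}(u,\kappa)$, where $\kappa$ is a public key whose private key nobody holds. A server sends a nonce $b$ to router $A$ and tosses a coin. To router $B$ it sends $b$ on heads and $h(b)$ on tails. It then receives $x$ from $A$ and $x'$ from $B$. It releases a secret on heads if $x'=x$, and on tails if $x'=\mathrm{pair}(x,x)$.

Each outcome has an attack. One intruder controlling both routers can always succeed, since comparing the two messages reveals the coin. Isolated routers cannot. To succeed on heads they must perform the same computation, and this computation fails on tails.

Now change the test on tails to $x'=h(x)$. The routers then succeed on both outcomes exactly when they apply $h$ the same number of times. Thus the server can make them commit to a natural number. We shall make them commit to a solution of a Diophantine equation.

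### 2.2. Formalizing the forced attack problem

**Messages.** As in [1], terms are built from atoms and variables with $\mathrm{pair}(u,v)$, $\mathrm{enc}(u,v)$, $\mathrm{aenc}(u,k)$, $\mathrm{priv}(k)$, $\mathrm{sig}(u,\mathrm{priv}(k))$ and $u\cdot v$. Here $k$ is an atom or a variable standing for an atom. Terms are taken modulo associativity, commutativity and idempotence of $\cdot$. Each term is thus a nonempty set of *elements*, which are terms whose root is not $\cdot$.

The letter $f$ ranges over $\mathrm{pair},\mathrm{enc},\mathrm{aenc},\mathrm{sig}$. The rules of DY+ACI are as follows.

| Composition | Decomposition |
|---|---|
| $u,v\to f(u,v)$, if this is a term | $\mathrm{pair}(u,v)\to u$ and $\mathrm{pair}(u,v)\to v$ |
| | $\mathrm{enc}(u,v),\,v\to u$ |
| | $\mathrm{aenc}(u,k),\,\mathrm{priv}(k)\to u$ |
| $u,v\to u\cdot v$ | $u\cdot v\to u$ |

DY omits the symbol $\cdot$ and the last line. We write $\mathrm{Der}(E)$ for the closure of a set $E$ of ground terms under the rules.

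**Views.** A *view* is a finite sequence of ground terms.

**Definition 2.1.** An *isomorphism* between two sets closed under the rules is a bijection such that, for each rule, a tuple is an instance of that rule if and only if its image is. Two views are *equivalent*, written $\varphi\approx\varphi'$, if an isomorphism $\mathrm{Der}(\varphi)\to\mathrm{Der}(\varphi')$ maps $\varphi$ to $\varphi'$ entry by entry.

Such an isomorphism restricts to one for each pair of corresponding prefixes. In DY every rule is a partial function of its premises. The isomorphism is then unique, and $\approx$ is static equivalence [7]: the same computations succeed on both views, and the same pairs of computations give equal results.

**Sessions.** Every intruder $I$ has an initial view $K_I$, and all initial views contain a common atom $\kappa$. A *script* is a finite list of honest actions of three kinds:

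- $!_I\,t$ sends $t$ to $I$;
- $?_I\,t$ receives an instance of $t$ from $I$;
- $[s=t]$ tests an equality.

Every variable first occurs in a reception. Completing the script stands for releasing the secret.

A *run* is a ground substitution $\sigma$ that applies to all terms of the script and satisfies its tests. The view of $I$ at a given point consists of $K_I$, followed by the terms $t\sigma$ exchanged with $I$ so far.

**Definition 2.2.** A *session* consists of a finite set $\Omega$ of outcomes with positive rational probabilities, and a script $P_\omega$ for each $\omega\in\Omega$. All scripts have the same sequence of symbols $!_I$ and $?_I$. Each intruder is declared *informed* or *uninformed*. A *round* is a block of sendings followed by a block of receptions.

**Definition 2.3.** A set $W\subseteq\Omega$ is *winnable* if there are runs $\sigma_\omega$ of $P_\omega$, for $\omega\in W$, with the following properties.

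- **(D)** Every message received from an intruder is derivable from its view before that reception.
- **(U)** If the views of an uninformed intruder in two of the runs are equivalent just before a reception from it, then they are equivalent just after.

The *value* of the session is the largest probability of a winnable set.

Condition (D) is a system of general constraints in the sense of [1]. Condition (U) says that an uninformed intruder uses the same computation on views that it cannot distinguish. Allowing the intruders to share random bits would not raise the value, by averaging.

**Forced attack problem.** *Input:* a session. *Question:* is its value $1$?

### 2.3. Ambiguous parsing

The protocols of [1] have no coins, but set matching provides a hidden choice. Suppose that an agent reads $\mathrm{enc}(0,k)\cdot\mathrm{enc}(1,k)$ from a safe channel with the pattern $\mathrm{enc}(\gamma,k)\cdot y$. Its parser may set $\gamma$ to either atom $0$ or $1$. Later, reading $\mathrm{pair}(0,t_0)\cdot\mathrm{pair}(1,t_1)$ with the pattern $\mathrm{pair}(\gamma,v)\cdot y'$ forces $v=t_\gamma$.

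In this way two scripts merge into one protocol in the syntax of [1]. Theorem 1 below therefore also applies to the question whether an attack works however the parser resolves its ambiguities.

## 3. Forced attacks in DY+ACI

The proof has three steps.

1. We describe messages that tell their recipient nothing.
2. We use the coin to force the answers of $B$ to be the images of the answers of $A$ under an isomorphism $\theta$.
3. We define arithmetic from $\theta$.

Sections 3.1 and 3.2 hold in both DY and DY+ACI.

### 3.1. Sealed messages

There are two uninformed intruders $A$ and $B$. Both start with the same finite set $K$ of atoms, which contains $\kappa$. We keep the notation $h(u)=\mathrm{aenc}(u,\kappa)$. From now on a *nonce* is a term $h(e)$ with $e$ an atom outside $K$. Nonces with different names are different.

**Definition 3.1.** For a sequence $g=(g_1,\dots,g_r)$ of ground terms, let $\langle g\rangle$ be the closure of $K\cup\{g_1,\dots,g_r\}$ under composition. The sequence is *sealed* if the $g_i$ are distinct and each has the form $\mathrm{aenc}(w_i,k_i)$ with $w_i\notin\langle g\rangle$.

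A sequence of distinct nonces is sealed, and so is every prefix of a sealed sequence.

**Lemma 1.** *If $g$ is sealed, then $\mathrm{Der}(K\cup g)=\langle g\rangle$. If $g'$ is sealed and has the same length, exactly one map $\langle g\rangle\to\langle g'\rangle$ fixes $K$, sends each $g_i$ to $g_i'$ and commutes with composition. This map is an isomorphism.*

*Proof.* A member of $\langle g\rangle$ is an atom of $K$, one of the $g_i$, or a compound term whose arguments (its elements, for a set) lie in $\langle g\rangle$. By sealedness these cases are exclusive.

No private key lies in $\langle g\rangle$, so asymmetric decryption never applies. The other decompositions apply only to undo a composition inside $\langle g\rangle$. Hence $\langle g\rangle$ is closed under all rules.

The three cases define the map recursively, and its inverse is defined in the same way. Both maps preserve compositions, and therefore decompositions. ∎

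### 3.2. Transport programs

**Definition 3.2.** A *transport program* consists of a sequence of stages and a finite set of equations. Each stage first *gives* some pairs of terms $(s_i,t_i)$, and then *asks* some pairs of new variables $(x,x')$. A given term contains only variables asked at earlier stages. The equations contain only asked variables.

The program is *safe* if, for every ground substitution $\sigma$, the sequence $s\sigma$ of all left terms and the sequence $t\sigma$ of all right terms are sealed.

Fix a safe program and a substitution $\sigma$. Put $D=\langle s\sigma\rangle$, and let $\theta:D\to\langle t\sigma\rangle$ be the isomorphism of Lemma 1. Let $D_j\subseteq D$ be generated in the same way by the left terms of the first $j$ stages.

**Definition 3.3.** The substitution $\sigma$ is a *solution* if it satisfies the equations and, for each pair $(x,x')$ asked at stage $j$,
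$$x\sigma\in D_j\qquad\text{and}\qquad x'\sigma=\theta(x\sigma).$$

We shall say "ask $x$", and write $\theta(x)$ for the variable $x'$.

The *session of the program* has one round per stage and two equiprobable outcomes. In both outcomes, asking $(x,x')$ becomes $?_A\,x$ and $?_B\,x'$.

- In outcome $1$, giving $(s_i,t_i)$ becomes $!_A\,s_i$ and $!_B\,t_i$. The final tests are the equations of the program.
- In outcome $0$, it becomes $!_A\,n_i$ and $!_B\,n_i$, where the $n_i$ are distinct nonces. The final tests are $[x=x']$ for all asked pairs.

**Proposition 1.** *The session of a safe program has value $1$ if the program has a solution, and value $1/2$ otherwise.*

*Proof.* Outcome $0$ is won by always answering $\kappa$.

For a substitution $\sigma_1$, let $\alpha:\langle n\rangle\to\langle s\sigma_1\rangle$ and $\beta:\langle n\rangle\to\langle t\sigma_1\rangle$ be the isomorphisms of Lemma 1. By uniqueness, $\theta=\beta\alpha^{-1}$.

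Suppose that runs $\sigma_0,\sigma_1$ satisfy (D) and (U). We show by induction along the script that $x\sigma_1=\alpha(x\sigma_0)$ for each answer $x$ of $A$. Earlier answers correspond under $\alpha$ and add nothing to what $A$ can derive. So the two views before the reception are equivalent, through a restriction of $\alpha$. By (U), the views after it are equivalent. By uniqueness, the isomorphism is the same one, which proves the claim.

Likewise $x'\sigma_1=\beta(x'\sigma_0)$. The test $x\sigma_0=x'\sigma_0$ now gives $x'\sigma_1=\theta(x\sigma_1)$, and (D) gives $x\sigma_1\in D_j$. Thus $\sigma_1$ is a solution.

Conversely, given a solution $\sigma_1$, put $x\sigma_0=x'\sigma_0=\alpha^{-1}(x\sigma_1)$. All tests and (D) hold, and the restrictions of $\alpha$ and $\beta$ witness (U). ∎

Fix nonces $a$ and $b$. The *numeral* of $n\ge0$ is $\overline n=h^n(b)$.

**Lemma 2.** *Suppose that the first stage gives $(b,h(b))$, possibly $(h(a),a)$, and nothing else. Let $u\in D_1$. Then $\theta u=h(u)$ if and only if $u$ is a numeral. If the second pair is given, then $h(\theta u)=u$ if and only if $u=h^{n+1}(a)$ for some $n\ge0$.*

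*Proof.* The stated terms satisfy the equations. For the converse, an atom satisfies neither equation, $b$ satisfies only the first, and $h(a)$ only the second.

Any other $u\in D_1$ is composed inside $D_1$, and $\theta$ preserves its root and fixes atomic keys. Either equation then forces $u=h(u_1)$ with $u_1\in D_1$. Cancelling $h$ shows that $u_1$ satisfies the same equation, and we conclude by induction. ∎

An *arithmetic system* is a finite set of equations of the forms
$$z=1,\qquad z=x+y,\qquad z=x(x+2),$$
whose unknowns range over the positive integers.

**Lemma 3.** *Solvability of arithmetic systems is undecidable.*

*Proof.* Solvability of polynomial equations in positive integers is undecidable [13]. Move the negative terms to the other side and name all intermediate results. This leaves equations $z=1$, $z=x+y$ and $z=xy$. With $F(x)=x(x+2)$, the last is equivalent to $F(x+y)=F(x)+F(y)+z+z$. ∎

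### 3.3. Arithmetic with sets

We use a single stage, which gives only $(b,h(b))$. This program is safe. Here $\theta$ maps $D$ into itself, $\theta\overline n=\overline{n+1}$, and $b$ is not in the range of $\theta$.

**Lemma 4.** *Let $u,v\in D$ and $N\ge1$. There is $L\in D$ with*
$$L\cdot\mathrm{pair}(v,\overline N)=\theta(L)\cdot\mathrm{pair}(u,b)$$
*if and only if $v=\theta^Nu$.*

*Proof.* If $v=\theta^Nu$, let $L$ have the elements $\mathrm{pair}(\theta^iu,\overline i)$ for $0\le i<N$.

Conversely, consider an element $\mathrm{pair}(w,\overline i)$ of the left side. If $i>0$, it is an element of $\theta(L)$. Then $L$ has an element $\mathrm{pair}(w',\overline{i-1})$ with $\theta w'=w$. If $i=0$, it is not in the range of $\theta$, so $w=u$. Descending from $\mathrm{pair}(v,\overline N)$ gives $v=\theta^Nu$. ∎

So whenever the program has a term whose value is $\overline N$ with $N\ge 1$, it can ask a variable and force it to equal $\theta^N u$. We denote this variable by $u^{+N}$. We also write $u\subseteq v$ for the equation $u\cdot v=v$.

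**Lemma 5.** *Let $n,z\ge1$. There are $J,U,V,R\in D$ satisfying*
$$J\cdot\overline n=J^{+1}\cdot b,\qquad U\cdot\overline z=U^{+(n+2)}\cdot b,\qquad V\cdot\overline z=V^{+(n+1)}\cdot\overline n,$$
$$U\subseteq R,\qquad R\subseteq J\cdot R^{+(n+1)}$$
*if and only if $z=n(n+2)$.*

*Proof.* Let $\nu(u)$ be the set of those $i$ for which $\overline i$ is an element of $u$. Since $\theta$ is injective and misses $b$, we have $\nu(\theta^Nu)=\nu(u)+N$.

Suppose that a finite set $T\subseteq\mathbb N$ satisfies $T\cup\{d\}=(T+N)\cup\{c\}$ with $N\ge1$. Subtracting $N$ from a member other than $c$ gives a member of $T$. So $T\cup\{d\}$ is an initial segment of $c,c+N,c+2N,\dots$. Its largest member is not in $T$, and hence equals $d$.

Applied to the first three equations, this gives:

- $\nu(J)=\{0,\dots,n-1\}$;
- $z=k(n+2)$ and $\nu(U)=\{i(n+2):i<k\}$ for some $k$;
- $z\equiv n\pmod{n+1}$.

Since $n+2\equiv1\pmod{n+1}$, we get $k\equiv n\pmod{n+1}$, and so $k\ge n$.

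By the last inclusion, $\nu(R)$ has no least member congruent to $n$ modulo $n+1$. It therefore has no such member at all. Hence $n(n+2)\notin\nu(U)$, and $k\le n$.

Conversely, let $z=n(n+2)$. Take the nonempty sets of numerals with
$$\nu(J)=\{i:i<n\},\qquad \nu(U)=\{i(n+2):i<n\},$$
$$\nu(V)=\{n+i(n+1):i<n\},\qquad \nu(R)=\{j<z: j\not\equiv n\!\!\pmod{n+1}\}.$$
These satisfy all five conditions. ∎

**Theorem 1.** *The forced attack problem in DY+ACI is undecidable. This holds for two uninformed intruders, two equiprobable outcomes and one round, in which each intruder is sent a single message.*

*Proof.* Take an arithmetic system. For each unknown $x$, ask $X_x^\circ$ with the equation $\theta(X_x^\circ)=h(X_x^\circ)$, and put $X_x=h(X_x^\circ)$. By Lemma 2, $X_x$ ranges over the positive numerals.

Express $z=1$ by $X_z=h(b)$. Express $z=x+y$ by Lemma 4, and $z=x(x+2)$ by Lemma 5, with new auxiliary variables each time. The numerals needed for the shifts in Lemma 5 are $h(b)$, $h(X_x)$ and $h(h(X_x))$.

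The program has a solution if and only if the system has one. Proposition 1 and Lemma 3 conclude. ∎

## 4. Forced attacks in DY

Without sets, we record an orbit of $\theta$ in a list. The last cell of the list is given to $A$ as a sealed message, so that $\theta$ can remove it. Lemma 5 needs two further devices.

- A list with step $N$ must lose one cell in $N$ applications of $\theta$. We end it with a counter that takes exactly this long to run out.
- We can no longer use inclusions to exclude a residue class. Instead we use a cyclic counter, and ask for the list *before* $A$ is able to build one state of that counter.

### 4.1. The program

A *tag* is an atom of $K$. For a tag $p$, put
$$p[u,v]=h(\mathrm{pair}(p,\mathrm{pair}(u,v))),\qquad p[u,v,w]=p[u,\mathrm{pair}(v,w)].$$
Fix an arithmetic system. The program has three stages.

**Unknowns.** Stage 1 gives $(b,h(b))$ and $(h(a),a)$. For each unknown $x$, it asks $X_x^\circ$ and $Y_x^\circ$, with the equations
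$$\theta(X_x^\circ)=h(X_x^\circ),\qquad h(\theta(Y_x^\circ))=Y_x^\circ.$$
Put $X_x=h(X_x^\circ)$, and let $Y_x$ be the variable $\theta(Y_x^\circ)$.

**Iteration.** An occurrence of the instruction $\mathrm{Iter}(u,v,w)$ uses a new tag $\ell$ and a new nonce $c$. At stage 3 it gives $(\ell[v,w,c],\,c)$ and asks a variable $L$, with the equation
$$L=\ell[u,b,\theta(L)].$$
For each unknown $x$ we include $\mathrm{Iter}(Y_x,a,X_x)$.

**Linear equations.** For $z=1$ we include $X_z=h(b)$. For $z=x+y$ we include $\mathrm{Iter}(X_x,X_z,X_y)$.

**Quadratic equations.** For $z=x(x+2)$, take new tags $p,q,r$ and a new nonce $o$. Put
$$G=r\big[X_z,\ q[X_x,a],\ p[o,h(X_x),a]\big].$$
Stage 2 gives $(G,\ p[o,b,h(Y_x)])$ and asks a variable $T$. Stage 3 gives $(o,o)$ and $(q[X_x,a],\ q[b,Y_x])$. Finally we include
$$\mathrm{Iter}\big(r[b,q[b,Y_x],T],\ T,\ h(h(X_x)\big)\big).$$

Every given term uses only variables of earlier stages. The left terms contain only answers of $A$, and the right terms only answers of $B$.

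**Lemma 6.** *The program is safe.*

*Proof.* Let $g$ be the left or the right sequence under any substitution. It consists of distinct nonces, one term $h(a)$ or $h(b)$, and tagged terms with distinct tags. So its entries are distinct.

The set $\langle g\rangle$ contains no atom outside $K$, and contains a pair only if it contains both components. Consequently:

$(*)$ A nonce lies in $\langle g\rangle$ only if it is listed in $g$. A tagged term lies in $\langle g\rangle$ only if it is listed or all its arguments lie in $\langle g\rangle$.

The plaintext of a nonce is never in $\langle g\rangle$. On the right, $b$ is not listed, and every entry that is not a nonce has $b$ as its plaintext or as an argument.

On the left, $a$ and the nonces $c$ are not listed. This settles $h(a)$, $q[X_x,a]$ and $\ell[v,w,c]$. The last argument of $G$ is not listed and has the argument $a$. It is therefore outside $\langle g\rangle$, which settles $G$. ∎

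Property $(*)$ also holds for prefixes of $g$, and so applies to each $D_j$.

### 4.2. Iteration and squaring

The values of the variables of stages 1 and 2 determine $\theta$. We fix such values and omit the substitution. Now $\theta$ need not map $D$ into itself, so its powers are partial maps.

**Lemma 7.** *Suppose that $w=\overline N$. The equation of $\mathrm{Iter}(u,v,w)$ has a solution $L\in D$ if and only if $\theta^Nu$ is defined and equals $v$.*

*Proof.* Suppose that $L\in D$ and $L=\ell[u_0,w_0,\theta L]$. We show by induction on the size of $L$ that $(v,w)=(\theta^ku_0,\theta^kw_0)$ for some $k\ge0$.

If $L$ is a left term, then it is $\ell[v,w,c]$, and $k=0$ works. Otherwise $(*)$ puts $u_0$, $w_0$ and $L'=\theta L$ in $D$. Applying $\theta$ gives $L'=\ell[\theta u_0,\theta w_0,\theta L']$. Since $L'$ is a proper subterm of $L$, the induction hypothesis applies.

Taking $(u_0,w_0)=(u,b)$ yields $k=N$ and $v=\theta^Nu$.

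Conversely, put $L_{N+1}=c$ and $L_i=\ell[\theta^iu,\overline i,L_{i+1}]$ for $0\le i\le N$. Then $(L_N,L_{N+1})$ is a given pair. By downward induction, $L_i\in D$ and $\theta L_i=L_{i+1}$ for $i\le N$. So $L_0$ is a solution. ∎

By Lemma 2, the conditions of stage 1 say that $X_x=\overline n$ and $Y_x=h^{n'}(a)$ for some $n\ge1$ and $n'\ge0$. We have $\theta(h^{i+1}(a))=h^i(a)$ and $a\notin D$. So $\mathrm{Iter}(Y_x,a,X_x)$ says exactly that $n'=n$.

**Lemma 8.** *Consider the part of the program for $z=x(x+2)$. Suppose that $X_x=\overline n$ and $Y_x=h^n(a)$ with $n\ge1$, and put $N=n+2$.*

1. *If $T\in D_2$ and $\theta^N(r[b,q[b,Y_x],T])=T$, then $X_z=\overline{nN}$.*
2. *If $X_z=\overline{nN}$, some value of $T$ satisfies these two conditions, whatever the values of the other variables of stage 2.*

*Proof.* Put
$$Q_i=q[\overline i,h^{n-i}(a)]\quad(0\le i\le n),\qquad P_i=p[o,\overline i,h^{n+1-i}(a)]\quad(0\le i\le n+1).$$
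The given pairs $(Q_n,Q_0)$ and $(G,P_0)$, together with commutation with composition, show that $\theta$ acts as follows:
$$Q_0\mapsto Q_1\mapsto\dots\mapsto Q_n\mapsto Q_0,\qquad G\mapsto P_0\mapsto\dots\mapsto P_{n+1}.$$
Hence $\theta^NQ_i=Q_{i+1}$ for $i<n$, and $\theta^NG=P_{n+1}$.

For $i<n$ we have $Q_i\in D_1$. By $(*)$, the set $D_2$ contains neither $a$ nor $o$. It therefore contains neither $Q_n$ nor any $P_i$.

*(1)* Put $M_0=r[b,Q_0,T]$ and $M_1=T$. For $i<n$ we construct terms such that
$$M_i=r[\overline{iN},Q_i,M_{i+1}],\qquad \theta^NM_i=M_{i+1},\qquad M_{i+1}\in D_2. \tag{$H_i$}$$
The hypothesis is $(H_0)$.

Assume $(H_i)$. If $\theta^jM_i=G$ for some $0\le j<N$, then $M_{i+1}=P_{N-j-1}$, which is not in $D_2$. So this does not happen. Since $G$ is the only left term with tag $r$, each of the $N$ applications of $\theta$ to $M_i$ acts argument by argument. Thus $M_{i+2}=\theta^NM_{i+1}$ is defined, and
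$$M_{i+1}=r[\overline{(i+1)N},Q_{i+1},M_{i+2}].$$

By $(*)$, either $M_{i+1}=G$ or its three arguments lie in $D_2$.

- If $i+1<n$, the first case is impossible, because $Q_{i+1}\ne Q_n$. This gives $(H_{i+1})$.
- If $i+1=n$, the second case is impossible, because $Q_n\notin D_2$.

So $M_n=G$, and comparing first arguments gives $X_z=\overline{nN}$.

*(2)* Put $M_{n+1}=P_{n+1}$ and $M_i=r[\overline{iN},Q_i,M_{i+1}]$ for $0\le i\le n$. Then $M_n=G$. By downward induction, $M_i\in D_2$ and $\theta^NM_i=M_{i+1}$ for all $i\le n$. Take $T=M_1$. ∎

**Theorem 2.** *The forced attack problem in DY is undecidable. This holds for two uninformed intruders, two equiprobable outcomes and three rounds, with scripts that use only pairing and encryption under one public key.*

*Proof.* By Lemmas 2, 7 and 8(1), in any solution of the program the numerals $X_x$ solve the arithmetic system.

Conversely, a solution of the system determines the variables of stage 1. Lemma 8(2) supplies those of stage 2. This fixes $\theta$, and Lemma 7 supplies the variables of stage 3.

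Lemma 6, Proposition 1 and Lemma 3 conclude. ∎

## 5. Complexity analysis

### 5.1. The value cannot be approximated

**Theorem 3.** *Fix $m\ge1$. Consider sessions with two uninformed intruders and $2^m$ equiprobable outcomes, either with three rounds in DY or with one round in DY+ACI. In either class, no algorithm separates the sessions of value $1$ from those of value $2^{-m}$.*

*Proof.* Take $m$ copies of the program of Theorem 2 or Theorem 1, with disjoint variables. In copy $i$, replace $\kappa$ by a new key $\kappa_i$, and add these keys to $K$. The script of $\omega\in\{0,1\}^m$ executes outcome $\omega_i$ of copy $i$ for all $i$, round by round.

Let $\rho_i$ replace every outermost subterm $\mathrm{aenc}(u,\kappa_j)$ with $j\ne i$ by $\kappa$. Then $\rho_i(t\sigma)=t(\rho_i\sigma)$ for each term $t$ of copy $i$, and $\rho_i$ maps the messages sent in the other copies to $\kappa$.

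It follows that $\rho_i$ maps the composition closure of all messages sent to $A$ into the closure of those of copy $i$ under $\rho_i\sigma$. By safety, the plaintext of a message of copy $i$ cannot lie in the first closure. Messages of different copies have different keys. So the whole sequence sent to $A$ is sealed, and the same holds for $B$.

Let $n$ be the sequence of nonces sent in outcome $0\cdots0$. Let $\alpha_\omega$ and $\beta_\omega$ be the isomorphisms from $\langle n\rangle$ to what $A$ and $B$ can derive in a run of outcome $\omega$.

If the program has a solution, play each copy as in Proposition 1. These isomorphisms witness (U), and the value is $1$.

Now suppose that a winnable set contains $\omega$ and $\omega'$ with $\omega_i=1$ and $\omega'_i=0$. Write $\rho=\rho_i$. Let $\alpha,\beta$ be the maps of Proposition 1 for copy $i$ and the substitution $\rho\sigma_\omega$. Induction on compositions gives
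$$\rho\alpha_\omega=\alpha\rho,\qquad\rho\beta_\omega=\beta\rho,\qquad\rho\alpha_{\omega'}=\rho\beta_{\omega'}=\rho\qquad\text{on }\langle n\rangle.$$

Let $(x,x')$ be asked in copy $i$. As in Proposition 1, (U) yields terms $w,w'$, composed from the nonces of the stages up to that point, such that
$$x\sigma_\xi=\alpha_\xi w,\qquad x'\sigma_\xi=\beta_\xi w'\qquad\text{for }\xi\in\{\omega,\omega'\}.$$
Applying $\rho$ to the test $[x=x']$ of $\omega'$ gives $\rho w=\rho w'$. Hence $\rho(x\sigma_\omega)=\alpha(\rho w)$ and $\rho(x'\sigma_\omega)=\beta(\rho w)$. Since $\rho$ also preserves the equations of copy $i$, the substitution $\rho\sigma_\omega$ is a solution.

So if there is no solution, a winnable set has at most one member. The outcome $0\cdots0$ is winnable, and the value is then $2^{-m}$. ∎

In particular, no algorithm approximates the value within a constant factor, or within a fixed additive error smaller than $1/2$.

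### 5.2. One uninformed intruder in DY

We now work in DY and assume that only $A$ is uninformed. If nobody is, we add an uninformed intruder who takes no part. Fix runs $(\sigma_\omega)_{\omega\in W}$ satisfying (D) and (U). We shall replace them by runs of polynomial size.

As in [1], we discard the parts of messages that the scripts do not inspect. Each discarded context is replaced by a short public name, so that $A$ keeps its ability to distinguish runs.

The *leaves* are the atoms $k$ of the session and the terms $\mathrm{priv}(k)$. Rules create no atoms, so all terms in the runs are built from leaves. We consider only such terms.

Write $(\omega,u)\equiv(\omega',u')$ if the two pairs are equal, or if at some point the views of $A$ in $\omega$ and $\omega'$ are equivalent through an isomorphism sending $u$ to $u'$. These isomorphisms are unique, compose, and restrict to earlier points. So $\equiv$ is an equivalence relation, and each class has at most one member for each $\omega$.

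**Definition 5.1.** Let $S$ be the least union of classes that contains, for each $\omega\in W$:

- $(\omega,l)$ for every leaf $l$;
- $(\omega,t\sigma_\omega)$ for every non-variable subterm $t$ of $P_\omega$ or of an initial view.

Let $V$ be the least union of classes that contains $S$, every $(\omega,x\sigma_\omega)$, and both $(\omega,u)$ and $(\omega,v)$ whenever $(\omega,f(u,v))\in S$. Let $S_\omega\subseteq V_\omega$ be the sets of terms paired with $\omega$. The terms of $V_\omega\setminus S_\omega$ are called *loose*.

Each closure under $\equiv$ multiplies the cardinality by at most $|W|$. So $|V|$ is polynomial in the size of the session.

The *cut* of a term $t$ in $\omega$ is the expression $t=C[p_1,\dots,p_k]$ obtained by removing the outermost occurrences of terms of $V_\omega$. The $p_i$ are distinct and listed in order of first occurrence, and a hole may occur several times in the context $C$. If $t\in V_\omega$, then $C$ is a single hole. The *proper cut* of a loose term is defined in the same way, ignoring the occurrence at the root.

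Number the contexts of all proper cuts $C_1,C_2,\dots$, with one numbering for all outcomes. Put $\mu_0=\kappa$ and $\mu_{i+1}=\mathrm{pair}(\mu_i,\kappa)$. The *marker* of $C_i$ is $\mu_{|V|+i}$.

**Definition 5.2.** For $p\in V_\omega$, define $\widehat p$ as follows, leaving $\omega$ implicit.

- If $p$ is a leaf, then $\widehat p=p$.
- If $p=f(u,v)\in S_\omega$, then $\widehat p=f(\widehat u,\widehat v)$.
- If $p$ is loose with proper cut $C_i[p_1,\dots,p_k]$, then
$$\widehat p=\mathrm{pair}\big(\mu_{|V|+i},\ \mathrm{pair}(\widehat{p_1},\dots\mathrm{pair}(\widehat{p_k},\kappa)\dots)\big).$$

Let $\widehat\sigma_\omega$ send $x$ to $\widehat{x\sigma_\omega}$.

These substitutions have DAG size $O(|V|^2)$. By induction, $t\widehat\sigma_\omega=\widehat{t\sigma_\omega}$ for every subterm $t$ of $P_\omega$ or of an initial view. So $\widehat\sigma_\omega$ is a run, and each view $\varphi$ is replaced by its entrywise image $\widehat\varphi$.

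**Lemma 9.** *A term $p\in V_\omega$ is loose if and only if $\widehat p$ is a pair whose first component is a marker. The map $p\mapsto\widehat p$ is injective on $V_\omega$. Every subterm of $\widehat p$ that is not a pair equals $\widehat q$ for some $q\in S_\omega$.*

*Proof.* First, no $\widehat q$ is a marker. If its computation never uses the third clause, it has at most $|V|$ subterms, and a marker has more. Otherwise it contains a pair whose second component is a pair, and a marker does not.

This proves the first assertion. The other two follow by induction, since a marker determines its context. ∎

For a view $\varphi$ in $\omega$, let $\varphi^+$ be the set of terms whose cut $C[p_1,\dots,p_k]$ has every $\widehat{p_i}$ in $\mathrm{Der}(\widehat\varphi)$. The *principal term* of a rule instance is the term that is composed or decomposed.

**Lemma 10.** *If $f(u,v)\notin S_\omega$, then $f(u,v)\in\varphi^+$ if and only if $u,v\in\varphi^+$. The set $\varphi^+$ contains $\varphi$ and is closed under the rules. Hence the new runs satisfy (D).*

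*Proof.* Outside $V_\omega$, the first assertion follows from the definition of cuts. For a loose term it holds because pairs can be built and split, and markers are derivable from $\kappa$.

This gives closure under all instances whose principal term is outside $S_\omega$. If the principal term is in $S_\omega$, all terms of the instance are in $V_\omega$, and their images form an instance of the same rule.

Finally, a message $m$ received from an intruder with view $\varphi$ lies in $V_\omega\cap\mathrm{Der}(\varphi)\subseteq V_\omega\cap\varphi^+$. So $\widehat m\in\mathrm{Der}(\widehat\varphi)$. ∎

To check (U), let $\varphi,\varphi'$ be the old views of $A$ at the same point in $\omega,\omega'$. Assume that $\widehat\varphi\approx\widehat{\varphi'}$, through an isomorphism $\eta$. For $p\in V_\omega$ and $p'\in V_{\omega'}$, write
$$p\sim p'\quad\text{if}\quad\widehat p\in\mathrm{Der}(\widehat\varphi)\ \text{ and }\ \eta\widehat p=\widehat{p'}.$$
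This relation is one-to-one, and it relates corresponding entries of $\varphi$ and $\varphi'$. The map $\eta$ fixes $\kappa$, and hence all markers. Lemma 9 therefore gives:

$(\dagger)$ If $p\sim p'$ and one of them is loose, then both are. Their proper cuts are then $C[p_1,\dots,p_k]$ and $C[p'_1,\dots,p'_k]$, with the same $C$ and with $p_i\sim p_i'$ for all $i$.

**Lemma 11.** *Under this assumption, $\varphi\approx\varphi'$.*

*Proof.* Call a member of a closed set *primitive* if it is not of the form $f(u,v)$ with $u,v$ in that set.

By Lemma 10, the primitive members of $\varphi^+$ lie in $S_\omega$. A term $p\in S_\omega$ is a primitive member of $\varphi^+$ exactly when $\widehat p$ is a primitive member of $\mathrm{Der}(\widehat\varphi)$. Moreover, every primitive member of $\mathrm{Der}(\widehat\varphi)$ is a subterm of $\widehat\varphi$ and is not a pair. By Lemma 9 it equals $\widehat p$ for some $p\in S_\omega$.

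The same facts hold in $\omega'$, and $\eta$ preserves primitivity. So $\sim$ restricts to a bijection $\lambda$ between the primitive members of $\varphi^+$ and of $\varphi'^+$.

The map $\eta$ preserves atoms and private keys, because these are the admissible second premises for composing $\mathrm{aenc}$ and $\mathrm{sig}$. On leaves, $\lambda$ agrees with $\eta$. Thus $\lambda f(u,v)=f(\lambda u,\lambda v)$ extends $\lambda$ to a bijection $\varphi^+\to\varphi'^+$ that preserves compositions in both directions.

We claim that $p\sim p'$ implies $\lambda p=p'$, by induction on $p$.

- If $p$ is primitive, this is the definition.
- If $p$ is loose, it follows from $(\dagger)$ and the induction hypothesis.
- Otherwise $p=f(u,v)\in S_\omega$ with $u,v\in\varphi^+$. Then $\widehat{p'}=f(\eta\widehat u,\eta\widehat v)$, and $p'$ is not loose. So $p'=f(u',v')$ with $u\sim u'$ and $v\sim v'$, and the induction hypothesis applies.

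In particular, $\lambda$ maps $\varphi$ to $\varphi'$.

Projections and symmetric decryptions undo compositions inside $\varphi^+$, so $\lambda$ preserves them. Consider an instance $t,\mathrm{priv}(k)\to u$ in $\varphi^+$, where $t=\mathrm{aenc}(u,k)$.

- Suppose that $k\in\varphi^+$. Then $\lambda t=\mathrm{aenc}(\lambda u,\lambda k)$. Also $\lambda\,\mathrm{priv}(k)=\mathrm{priv}(\lambda k)$, because $\eta$ preserves the decryption of $\mathrm{aenc}(\kappa,k)$.
- Otherwise $t$ is primitive, and $t\sim\lambda t$. Since $\eta$ preserves the decryption of $\widehat t$, we have $\lambda t=\mathrm{aenc}(u',k')$ with $u\sim u'$ and $\mathrm{priv}(k')=\lambda\,\mathrm{priv}(k)$. By the claim, $u'=\lambda u$.

The same argument applies to $\lambda^{-1}$. So $\lambda$ is an isomorphism, and it restricts to one from $\mathrm{Der}(\varphi)$ to $\mathrm{Der}(\varphi')$. ∎

**Lemma 12.** *For every $t\in\mathrm{Der}(\varphi)$, the cuts of $t$ and $\lambda t$ are $C[p_1,\dots,p_k]$ and $C[p_1',\dots,p_k']$, with the same $C$ and with $p_i\sim p'_i$ for all $i$.*

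*Proof.* Say that such cuts *match*. By Lemma 11, $(\omega,t)\equiv(\omega',\lambda t)$ for all $t\in\mathrm{Der}(\varphi)$. So these two pairs are both in $S$, both in $V\setminus S$, or both outside $V$.

We use induction on a derivation. The statement holds for the entries of $\varphi$. Consider a step with principal term $s=f(u,v)$ whose premises satisfy it.

Suppose that $s\in S_\omega$. Then all terms of the step lie in $V_\omega$, and their $\lambda$-images lie in $V_{\omega'}$. Applying $p\mapsto\widehat p$ to the step and to its $\lambda$-image gives two instances of the same rule. The map $\eta$ sends the premises of the first to those of the second. It therefore sends the conclusion to the conclusion.

Suppose that $s\notin S_\omega$ and the step is a composition. Put the cuts of $u$ and $v$ together under $f$, and do the same for $\lambda u$ and $\lambda v$. Since $\sim$ is one-to-one, the same holes are identified on both sides, so the results match. If $s\notin V_\omega$, they are the required cuts. If $s$ is loose, they are the proper cuts of $s$ and $\lambda s$. The markers then coincide, and $s\sim\lambda s$.

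Suppose that $s\notin S_\omega$ and the step is a decomposition. If $s\notin V_\omega$, the cuts of $s$ and $\lambda s$ match. If $s$ is loose, their proper cuts match by $(\dagger)$. In both cases, restricting to the extracted argument gives matching cuts for the conclusion. ∎

**Theorem 4.** *Consider DY sessions with at most one uninformed intruder, any number of informed ones, and explicitly listed outcomes and scripts. Deciding whether the value is at least a given rational number is NP-complete. So is the forced attack problem.*

*Proof.* We first check (U) for the new runs. Suppose that two new views of $A$ are equivalent before a reception, and let $m,m'$ be the old messages received there. The old views are equivalent by Lemma 11, so (U) gives $m'=\lambda m$. Since $m\in V_\omega$, Lemma 12 gives $\eta\widehat m=\widehat{m'}$. Hence the new views remain equivalent.

Together with Lemma 10, this shows that every winnable set has runs of polynomial DAG size. We guess $W$ and these runs. We then check the probability of $W$, the tests, (D) and (U). Ground derivability is decidable in polynomial time [1], and so is $\approx$ (Appendix A).

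Hardness holds with one outcome, as in [3]. Given a 3-SAT instance, name each clause by an atom $c$ and take a secret key $k$. Give the intruder $\mathrm{enc}((c,e_1,e_2,e_3),k)$ for each triple of truth values satisfying $c$, where tuples are nested pairs. For each clause $c$ on the variables $x,y,z$, let the script receive $\mathrm{enc}((c,x,y,z),k)$. The value is $1$ if and only if the instance is satisfiable. ∎

With a single outcome, (U) is void and every intruder may be declared informed. So Theorem 2 uses the least possible numbers of uninformed intruders and of outcomes.

## 6. Conclusions

For bounded Dolev-Yao sessions, isolated intruders and hidden coins each lead to decidable problems, but two intruders and one coin together do not. In DY, for the sessions of Section 2.2, the boundary lies exactly between one and two uninformed intruders.

We have not settled the case of one or two rounds in DY, or that of one uninformed intruder in DY+ACI.

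## Appendix A. Deciding equivalence of DY views

The method is the usual saturation for static equivalence [8]. We include it because the keys of $\mathrm{aenc}$ and $\mathrm{sig}$ are restricted here.

Let $T$ consist of the derivable subterms of $\varphi$, together with $\mathrm{aenc}(\kappa,k)$ for each derivable atom $k$ and $\mathrm{sig}(\kappa,\mathrm{priv}(k))$ for each derivable private key. A shortest derivation never decomposes a term that it has composed. So each member of $T$ has a derivation inside $T$, and each derivable term outside $T$ is composed from derivable terms.

Replay these derivations on $\varphi'$ to obtain a map $\lambda$ on $T$, and reject if a step does not apply. Check that $\lambda$ maps $\varphi$ to $\varphi'$ and preserves all rule instances inside $T$. This takes polynomial time on DAGs, and it succeeds if $\varphi\approx\varphi'$.

If the check succeeds, extend $\lambda$ to $\mathrm{Der}(\varphi)$ by composition. The added terms ensure that atoms, private keys and matching key pairs are preserved. An instance whose principal term is in $T$ lies inside $T$, and has been checked. Any other instance has a composed principal term, and is preserved by construction.

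Run the same check from $\varphi'$ to $\varphi$. If both succeed, the two composites of the resulting maps fix the views and preserve all rules. They are therefore identities, and $\varphi\approx\varphi'$.
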